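# The Complete Order Laws of Hierarchical Clustering on Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson, Mémoli, Ribeiro, and Segarra proved that every hierarchical clustering method satisfying their axioms of value and transformation lies between nonreciprocal and reciprocal clustering. This paper shows that their theorem is the first of four laws governing the order among methods, and that the four laws are complete. Only the axiom of transformation is assumed, so the outcome on two-node networks is arbitrary. The first law gives the two extremal methods in closed form. The next two say that neither extreme can be assembled from non-extremal methods. The fourth is Whitman's condition from the theory of free lattices. At any resolution where the extremes differ, every finite system of inequalities and non-inequalities consistent with these laws is realized by polynomial-time methods. We also determine exactly which countable lattices occur between the extremes, and we give explicit bounds, strictly tighter than the nonreciprocal and reciprocal ones, for all other admissible methods.

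## 1 Introduction

What a set of axioms can say about clustering depends on the data to which it is applied. For partitions of symmetric data, three natural requirements are already contradictory (Kleinberg 2002). For hierarchical clustering of metric spaces, three other requirements leave only single linkage (Carlsson and Mémoli 2010). For directed dissimilarities there is neither contradiction nor uniqueness. Carlsson et al. (2016) call a method admissible if it merges a two-node network at the larger of its dissimilarities and never delays a merge when dissimilarities are reduced. Their main result, Theorem 4 of that paper, states that the output ultrametric of an admissible method satisfies

$$u^{\rm NR}_X(x,x')\le u_X(x,x')\le u^{\rm R}_X(x,x'), \tag{1}$$

where the bounds are the outputs of nonreciprocal and reciprocal clustering.

Later work has filled this range with methods. Carlsson et al. (2017) construct grafted, convex, and semi-reciprocal families. Carlsson, Mémoli, and Segarra (2021) study the excisive, scale preserving, and stable methods through generating networks called representers. Mémoli and Pinto (2020) show that all vertex-preserving functors on directed graphs are generated by pointed motifs, and prove an analogue of (1) for them. Shiebler (2022) obtains extremal clustering functors as Kan extensions. For symmetric data and different axioms, Kuroda et al. (2026) study the height, width, and maximal elements of a refinement order on methods. To our knowledge, none of this work determines which order relations can hold among the methods in (1).

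We answer this question for every possible axiom of value. After fixing notation (Section 2), we note that two methods can be combined by merging nodes as soon as either of them does, or only when both do. These operations make the methods into a lattice (Section 3). Its extremes are two methods that we call cut and chain clustering (Section 4). At each resolution the lattice obeys the following laws (Section 5).

> *(L1) Law of Extremes.* Every method lies between cut and chain clustering.
>
> *(L2) Law of the Lower Extreme.* If the merges of two methods together generate all merges of cut clustering, then one of the two is cut clustering.
>
> *(L3) Law of the Upper Extreme.* If two methods have only the merges of chain clustering in common, then one of the two is chain clustering.
>
> *(L4) Whitman's Law.* If the merges common to two methods are generated by the merges of two others, then this remains true after one of the four methods is dropped.

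For the original axiom of value, (L1) is (1). Law (L4) may be the least expected, because it already fails for the partitions of four points. It holds for methods because they must treat all networks consistently.

Our main result is that these four laws hold and that there are no others. Every universally quantified statement about the order that is true of methods at a resolution where the extremes differ is a consequence of (L1)–(L4) (Theorems 2 and 3). The same proof identifies the countable lattices that occur between the extremes (Theorem 4). We then return to the original axioms and tighten each side of (1) for every method that does not coincide with that side (Section 6). Section 7 concludes, and the longer proofs are collected in Section 8.

The completeness proof uses four earlier ideas: generation of methods by pointed motifs, the tournaments of Henson (1972), the embedding theorem of Pudlák and Tůma (1980), and the correction argument by which Davey and Sands (1977) lift finite lattices satisfying Whitman's condition through surjective homomorphisms.

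## 2 Preliminaries

A *network* $N=(X,A_X)$ consists of a finite nonempty set $X$ and a function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. We write $tN=(X,tA_X)$ for $t>0$. The two-node network with dissimilarities $\alpha,\beta>0$ is denoted by $\vec\Delta_2(\alpha,\beta)$. For disjoint nonempty $P,Q\subset X$ we put $A_X(P,Q)=\min_{p\in P,q\in Q}A_X(p,q)$. A map $\phi:X\to Y$ between networks is *reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$.

An *ultrametric* is a symmetric dissimilarity with $u(x,x'')\le\max(u(x,x'),u(x',x''))$. A *method* $\mathcal H$ assigns to each network an ultrametric $u_X$ on its nodes. The clusters at resolution $\delta>0$ are the classes of the relation $u_X\le\delta$. A method is *scale preserving* if its output on $tN$ is $t$ times its output on $N$.

The cost of a chain $[x_0,\dots,x_l]$ is the largest dissimilarity from an $x_i$ to $x_{i+1}$. For a symmetric dissimilarity $d$, the single linkage ultrametric ${\rm SL}(d)(x,x')$ is the least cost of a chain from $x$ to $x'$. It is the largest ultrametric below $d$, and a map that reduces $d$ to $d'$ also reduces ${\rm SL}(d)$ to ${\rm SL}(d')$. Reciprocal clustering $\mathcal H^{\rm R}$ outputs ${\rm SL}(\bar A_X)$, where $\bar A_X(x,x')=\max(A_X(x,x'),A_X(x',x))$. Nonreciprocal clustering $\mathcal H^{\rm NR}$ outputs the least $\delta$ for which chains of cost at most $\delta$ lead from $x$ to $x'$ and from $x'$ to $x$.

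### 2.1 Lattices and partitions

Consider the following conditions on a lattice with distinguished elements $0$ and $1$. Each is required for all $a,b,c,d$.

> **(L1)** $0\le a\le1$.
>
> **(L2)** If $a\wedge b=0$, then $a=0$ or $b=0$.
>
> **(L3)** If $a\vee b=1$, then $a=1$ or $b=1$.
>
> **(L4)** If $a\wedge b\le c\vee d$, then $a\le c\vee d$, or $b\le c\vee d$, or $a\wedge b\le c$, or $a\wedge b\le d$.

Condition (L4) is due to Whitman (1941). We call a lattice *lawful* if it satisfies (L1)–(L4) and $0\ne1$. A lattice is *residually finite* if its homomorphisms to finite lattices separate its elements.

Stacking lattices on top of one another preserves (L4). Indeed, the condition is trivial when $a,b$ or $c,d$ are comparable. Otherwise each pair lies within one layer, and either the two layers coincide or $a\le c$. In particular, a lattice satisfying (L4) becomes lawful when a new bottom and a new top are added.

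We write ${\rm Eq}(X)$ for the lattice of equivalence relations on $X$, and ${\rm Eq}(n)$ when $X=\{1,\dots,n\}$. Its operations are the intersection $\theta\cap\theta'$ and the relation $\theta\sqcup\theta'$ generated by the union. Condition (L4) fails in ${\rm Eq}(4)$, as shown by

$$(14|23)\cap(1|234)\subseteq(12|3|4)\sqcup(13|2|4). \tag{2}$$

**Theorem 1 (Pudlák and Tůma 1980).** *Every finite lattice is isomorphic to a sublattice of ${\rm Eq}(n)$ for some $n$.*

By adding singleton blocks, $n$ can be replaced with any larger integer.

## 3 Axioms of value and transformation

The one requirement we place on methods is the following axiom of Carlsson et al. (2016).

> *(A2) Axiom of Transformation.* If $\phi:X\to Y$ is reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'\in X$.

A *value function* is a symmetric function $f:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument. It is *homogeneous* if $f(t\alpha,t\beta)=tf(\alpha,\beta)$ for all $t>0$.

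> *(A1$_f$) General Axiom of Value.* The two nodes of $\vec\Delta_2(\alpha,\beta)$ merge at resolution $f(\alpha,\beta)$.

Applying (A2) to bijections between two-node networks shows that every method satisfying (A2) satisfies (A1$_f$) for exactly one value function. We call such a method *$f$-admissible*, and we denote the collection of these methods by $\mathcal A_f$. Admissibility in the original sense is the case $f=\max$.

Write $\mathcal H\le\mathcal H'$ if $u_X\le u'_X$ on every network. Define $\mathcal H\vee\mathcal H'$ and $\mathcal H\wedge\mathcal H'$ to be the methods with outputs

$$\max(u_X,u'_X)\qquad\text{and}\qquad{\rm SL}\big(\min(u_X,u'_X)\big).$$

Both operations preserve (A1$_f$) and (A2). They give the least upper bound and the greatest lower bound, so $\mathcal A_f$ is a lattice.

To work at one resolution, define a *rule* $F$ to be an assignment of a relation $F(N)\in{\rm Eq}(X)$ to each network, such that reducing maps send related pairs to related pairs. Inclusion and the operations $\cap$ and $\sqcup$ are applied network by network, and both operations produce rules. Each $\mathcal H\in\mathcal A_f$ has a rule $\mathcal H[\delta]$, given by $u_X\le\delta$, and

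$$(\mathcal H\vee\mathcal H')[\delta]=\mathcal H[\delta]\cap\mathcal H'[\delta],\qquad(\mathcal H\wedge\mathcal H')[\delta]=\mathcal H[\delta]\sqcup\mathcal H'[\delta]. \tag{3}$$

Write $\mathcal H\le_\delta\mathcal H'$ if $\mathcal H'[\delta]\subseteq\mathcal H[\delta]$. Identifying methods that have the same rule at $\delta$ gives a quotient lattice $\mathcal A_f(\delta)$, ordered by $\le_\delta$. We have $\mathcal H\le\mathcal H'$ exactly when $\mathcal H\le_\delta\mathcal H'$ for all $\delta$. Among scale preserving methods, each order $\le_\delta$ coincides with $\le$.

## 4 Cut and chain clustering

Fix a value function $f$. *Chain clustering* $\mathcal H^{\rm ch}$ applies $f$ to each pair of nodes and then uses single linkage:

$$u^{\rm ch}_X={\rm SL}(A^f_X),\qquad A^f_X(x,x')=f\big(A_X(x,x'),A_X(x',x)\big)\quad(x\ne x').$$

*Cut clustering* $\mathcal H^{\rm cut}$ applies $f$ to each bipartition that separates two given nodes:

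$$u^{\rm cut}_X(x,x')=\max_{P:\ x\in P,\ x'\notin P}f\big(A_X(P,X\setminus P),\,A_X(X\setminus P,P)\big)\quad(x\ne x'). \tag{4}$$

**Proposition 1.** *Cut and chain clustering are $f$-admissible methods.*

*Proof.* Both give $f(\alpha,\beta)$ on $\vec\Delta_2(\alpha,\beta)$. A reducing map also reduces $A^f_X$, which gives (A2) for chain clustering. A bipartition separating $x$ from $x''$ separates $x'$ from one of them, so (4) is an ultrametric. Finally, let $\phi$ be reducing and let a bipartition separate $\phi(x)$ from $\phi(x')$. Its preimage separates $x$ from $x'$, and both arguments of $f$ are at least as large for the preimage. This gives (A2) for cut clustering. ∎

For $f=\max$, chain clustering is $\mathcal H^{\rm R}$ and cut clustering is $\mathcal H^{\rm NR}$. The latter holds because two nodes reach each other at cost at most $\delta$ exactly when every bipartition separating them is crossed in both directions at cost at most $\delta$.

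Formula (4) can be evaluated in polynomial time. For $\alpha\le\beta$, let $D_{\alpha,\beta}(N)$ be the directed graph with an arc $p\to q$ between distinct nodes whenever

$$A_X(p,q)<\beta\quad\text{(first kind)}\qquad\text{or}\qquad A_X(q,p)<\alpha\quad\text{(second kind)}.$$

Let $S_{\alpha,\beta}(N)$ be its partition into strong components. Reducing maps send arcs to arcs or to single nodes, so $S_{\alpha,\beta}$ is a rule. No arc leaves a set $P$ exactly when $A_X(P,X\setminus P)\ge\beta$ and $A_X(X\setminus P,P)\ge\alpha$. Hence, for any finite $V\subset(0,\infty)$ containing the positive values of $A_X$, and for $x\ne x'$,

$$u^{\rm cut}_X(x,x')=\max\{f(\alpha,\beta):\ \alpha\le\beta\text{ in }V,\ (x,x')\notin S_{\alpha,\beta}(N)\}. \tag{5}$$

Here and below, running times count an evaluation of $f$ as one step.

Call a resolution $\delta$ *ambiguous* if $f(\alpha,\alpha)\le\delta<f(\alpha,\beta)$ for some $\alpha<\beta$. Every resolution is ambiguous for $f=\max$, and none is for $f=\min$.

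**Proposition 2.** *The rules $\mathcal H^{\rm cut}[\delta]$ and $\mathcal H^{\rm ch}[\delta]$ differ if and only if $\delta$ is ambiguous.*

*Proof.* Suppose that $\delta$ is ambiguous. Take three nodes with dissimilarities $\alpha$ clockwise and $\beta$ counterclockwise. Cut clustering gives $f(\alpha,\alpha)\le\delta$, and chain clustering gives $f(\alpha,\beta)>\delta$.

Suppose that $\delta$ is not ambiguous. Every chain from $x$ to $x'$ crosses every bipartition separating them, so $u^{\rm cut}_X\le u^{\rm ch}_X$. Let $P\ne X$ be a cluster of chain clustering at $\delta$. Let $\alpha$ be the least dissimilarity between $P$ and its complement in either direction, and let $\beta\ge\alpha$ be the reverse dissimilarity of a pair attaining it. Then $f(\alpha,\beta)>\delta$, and hence $f(\alpha,\alpha)>\delta$. By (4), cut clustering also separates $P$ from its complement at $\delta$. ∎

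## 5 Order laws for admissible methods

From now on $0$ denotes $\mathcal H^{\rm cut}$ and $1$ denotes $\mathcal H^{\rm ch}$. The following theorem has a weaker hypothesis and a stronger conclusion than (1).

**Theorem 2.** *For every value function $f$ and every $\delta>0$, the lattice $\mathcal A_f(\delta)$ satisfies (L1)–(L4). In particular, the output of every $f$-admissible method satisfies*

$$u^{\rm cut}_X(x,x')\le u_X(x,x')\le u^{\rm ch}_X(x,x'). \tag{6}$$

By (6) and Proposition 2, there is a unique $f$-admissible method exactly when $f(\alpha,\beta)$ depends only on $\min(\alpha,\beta)$. The cases $f=\max$, $f=\min$, and $\min\le f\le\max$ of (6) give Theorems 4, 6, and 7 of Carlsson et al. (2016).

None of the three new laws follows from the other laws. The four-element Boolean lattice with a new top violates only (L2). Its dual violates only (L3). The lattice ${\rm Eq}(4)$ with a new bottom and a new top violates only (L4).

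### 5.1 Completeness of the laws

A *term* is an expression built from variables and the constants $0,1$ by means of $\wedge$ and $\vee$. A *system* is a finite list of inequalities $\sigma\le\tau$ and non-inequalities $\sigma\not\le\tau$ between terms. Theorem 2 shows that certain systems cannot be solved by clustering methods. All remaining systems can.

**Theorem 3.** *Let $\delta$ be an ambiguous resolution for $f$. For any system, the following are equivalent.*

1. *It has a solution in $\mathcal A_f(\delta)$.*
2. *It has a solution in some lawful lattice.*
3. *There are $f$-admissible methods, each computable in time polynomial in the number of nodes, that satisfy its inequalities at every resolution and its non-inequalities at every ambiguous resolution.*

*If $f$ is homogeneous, the methods in statement 3 can be chosen scale preserving.*

This also settles which laws hold for the order $\le$, where all resolutions are considered at once.

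**Corollary 1.** *Suppose that $f$ has an ambiguous resolution.*

*(a) An implication from finitely many inequalities between terms to another such inequality is valid in $\mathcal A_f$ if and only if it is valid in all lawful lattices.*

*(b) If $f$ is homogeneous, a universally quantified sentence in $\le,\wedge,\vee,0,1$ holds for the scale preserving $f$-admissible methods if and only if it holds in all lawful lattices.*

*Proof.* An inequality holds in $\mathcal A_f$ exactly when it holds in $\mathcal A_f(\delta)$ for every ambiguous $\delta$, and these quotients are lawful. In (b), the scale preserving methods form a sublattice containing $0$ and $1$ that embeds in such a quotient. This proves the two "if" statements. Conversely, a counterexample in a lawful lattice solves a system, and Theorem 3 turns it into a counterexample among methods. ∎

For countable families of methods there is exactly one further restriction, which comes from the finiteness of networks.

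**Theorem 4.** *Let $\delta$ be ambiguous and let $L$ be a countable lattice with bounds $0\ne1$. Then $L$ has a bound-preserving lattice embedding into $\mathcal A_f(\delta)$ if and only if it is lawful and residually finite. In that case it also has such an embedding into $\mathcal A_f$, with scale preserving values when $f$ is homogeneous.*

## 6 Between reciprocal and nonreciprocal clustering

In this section $f=\max$. We first identify the finite families of admissible methods that are closed under the two operations.

**Corollary 2.** *Let $L$ be a finite lattice.*

*(a) $L$ embeds in the lattice of scale preserving admissible methods if and only if it satisfies (L4).*

*(b) $L$ embeds in the lattice of all admissible methods if and only if it embeds in a finite product of finite lattices satisfying (L4).*

*Proof.* Necessity in (a) follows from Theorem 2. For sufficiency, add a new bottom and top to $L$ and apply Theorem 4.

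For necessity in (b), choose finitely many resolutions that distinguish the methods in $L$. The image of $L$ in each of the corresponding quotients satisfies (L4).

For sufficiency, let $L\subseteq L_1\times\dots\times L_r$. Stack the factors in order, with $L_1$ on top, and let $s$ be an embedding of the stack given by (a). To $a=(a_1,\dots,a_r)$ assign the method with output

$$u_X(x,x')=\min_j\ \max\big(j-1,\ u_X^{s(a_j)}(x,x')\big)\qquad(x\ne x').$$

Since $s(a_1)\ge\dots\ge s(a_r)$, its rule at $\delta$ is $s(a_j)[\delta]$, where $j\le r$ is the largest index with $j-1\le\delta$. The method is therefore admissible, and by (3) the assignment is a homomorphism. It is injective because each $s(a_j)[\delta]$ determines $a_j$. ∎

The product of two three-element chains violates (L4) and embeds by (b). So (L4) has to be stated one resolution at a time unless scale is preserved. The lattice ${\rm Eq}(4)$ has no nontrivial congruence (Ore 1942), so by (2) it does not embed in the lattice of admissible methods at all.

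### 6.1 Tighter extremal ultrametrics

Laws (L2) and (L3) have an explicit counterpart, which uses two networks for each $n\ge3$. The *loop network* $C_n$ has node set $\mathbb Z/n$. The dissimilarity from $i$ to $i+1$ is $1$, and all others are $n$.

The *block network* $B_n$ has two kinds of nodes, the numbers $i\in\{1,\dots,n\}$ and the subsets $E\subseteq\{1,\dots,n\}$. Distinct nodes of the same kind have dissimilarity $1/n$. The dissimilarities from $i$ to $E$ and from $E$ to $i$ are $(1/n,1)$ if $i\in E$, and $(1,1/n)$ otherwise.

For $t>0$, define two methods as follows.

> *Loop clustering $\mathcal H^{C}_{n,t}$.* The output at $(x,x')$ is $\max\big(u_X^{\rm NR}(x,x'),(1+1/n)t\big)$ if some reducing map $N\to tC_n$ takes different values at $x$ and $x'$. Otherwise it is $u_X^{\rm NR}(x,x')$.
>
> *Block clustering $\mathcal H^{B}_{n,t}$.* Replace $\bar A_X(x,x')$ by $\min\big(\bar A_X(x,x'),(1-1/n)t\big)$ whenever $x$ and $x'$ both lie in the image of one reducing map $tB_n\to N$. Then apply single linkage.

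**Theorem 5.** *Loop and block clustering are admissible. Let $\mathcal H$ be any admissible method.*

*(a) If $\mathcal H\ne\mathcal H^{\rm NR}$, there is a $t$ such that $\mathcal H^{\rm NR}<\mathcal H^C_{n,t}\le\mathcal H$ for all large $n$.*

*(b) If $\mathcal H\ne\mathcal H^{\rm R}$, there is a $t$ such that $\mathcal H\le\mathcal H^B_{n,t}<\mathcal H^{\rm R}$ for all large $n$.*

*If $\mathcal H$ is scale preserving, then for all large $n$ these bounds hold for every $t$ simultaneously.*

Thus a method that departs from nonreciprocal clustering on any network must also do so on long loop networks. Likewise, a method that departs from reciprocal clustering must do so on large block networks.

## 7 Conclusions

The Axiom of Transformation alone forces four laws on the order among clustering methods with a common value function. The nonreciprocal and reciprocal bounds are one case of the first law. At each resolution, either all these methods agree, or the four laws account for every universal statement about their order. In the second case, any finite pattern that the laws permit is realized by polynomial-time methods. We have not determined the lattice of methods up to isomorphism, and our completeness results do not cover statements with alternating quantifiers.

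## 8 Appendix: Proofs

### Proof of Theorem 2

*Proof of (L1).* Collapsing the two sides of a bipartition gives a reducing map onto $\vec\Delta_2(A_X(P,X\setminus P),A_X(X\setminus P,P))$. The two axioms then give the lower bound in (6). Including a two-node subnetwork in $N$ gives $u_X\le A_X^f$. Since $u_X$ is an ultrametric, $u_X\le{\rm SL}(A^f_X)$.

For the other laws we glue networks together. Let $V\subset(0,\infty)$ be finite, put $M=\max V$, and let $\mathcal N_V$ be the class of networks whose positive dissimilarities lie in $V$. In the rest of this proof rules are restricted to $\mathcal N_V$. Any finite collection of non-inclusions between rules survives this restriction for a suitable $V$.

Take networks $W_1,W_2\in\mathcal N_V$ with marked nodes $w_i\ne w'_i$ in $W_i$. Take also $Z\in\mathcal N_V$ with marked nodes $z,z'$, which are distinct unless $Z$ has a single node. The *ring* $K$ is built from two nodes $x,y$ and six *pieces*. For $i=1,2$, take two copies $W_i^x,W_i^y$ of $W_i$ and one copy $Z^i$ of $Z$, and identify nodes as follows.

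- In $W_i^x$, identify $w_i$ with $x$, and $w'_i$ with the node $z$ of $Z^i$.
- In $W_i^y$, identify $w_i$ with $y$, and $w'_i$ with the node $z'$ of $Z^i$.

Two pieces share at most one node. Pairs within a piece keep their dissimilarities, and all other pairs receive $M$. Then $K\in\mathcal N_V$, and the inclusion of each piece is reducing. A map from $K$ to a network in $\mathcal N_V$ is reducing as soon as it is reducing on every piece.

**Lemma 1.** *Let $F$ be a rule.*

*(a) If $(z,z')\in F(Z)$ and $(w_i,w_i')\in F(W_i)$ for some $i$, then $(x,y)\in F(K)$.*

*(b) If $(w_i,w'_i)\notin F(W_i)$ for both $i$, then the $F$-class of $x$ avoids $Z^1\cup Z^2$.*

*Proof.* For (a), use transitivity along $W_i^x$, $Z^i$, and $W_i^y$. For (b), map $K$ to $W_i$ by the identity on $W_i^x$ and $W_i^y$, by the constant $w'_i$ on $Z^i$, and by the constant $w_i$ on the other three pieces. This map is reducing. It sends $x$ to $w_i$ and all of $Z^i$ to $w'_i$, so no node of $Z^i$ is related to $x$. ∎

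**Lemma 2.** *Let $F_1,F_2,G_1,G_2$ be rules on $\mathcal N_V$, and put $F=F_1\cap F_2$ and $G=G_1\sqcup G_2$. If $F\subseteq G$, then $F_i\subseteq G$ for some $i$ or $F\subseteq G_i$ for some $i$.*

*Proof.* Suppose not. For $i=1,2$ choose

$$(w_i,w'_i)\in F_i(W_i)\setminus G(W_i),\qquad(z_i,z'_i)\in F(Z_i)\setminus G_i(Z_i).$$

Let $Z=Z_1\times Z_2$, with the maximum of the two coordinate dissimilarities. Put $z=(z_1,z_2)$ and $z'=(z'_1,z'_2)$. The inclusions of the coordinate fibers are reducing, so $F$ relates $z$ to $(z'_1,z_2)$ and this node to $z'$. The projections are reducing, so neither $G_1$ nor $G_2$ relates $z$ to $z'$.

Form the ring $K$. Lemma 1(a) gives $(x,y)\in F_i(K)$ for both $i$, and hence $(x,y)\in G(K)$. There is therefore a sequence of nodes from $x$ to $y$ in which each consecutive pair belongs to $G_1(K)$ or $G_2(K)$. By Lemma 1(b), applied to $G$, the sequence avoids $Z^1\cup Z^2$. So one of its steps goes from $W_1^x\cup W_2^x$ to $W_1^y\cup W_2^y$.

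Map $K$ to $Z$ by the identity on $Z^1$ and $Z^2$, by the constant $z$ on $W_1^x\cup W_2^x$, and by the constant $z'$ on $W_1^y\cup W_2^y$. This map is reducing and sends that step to $(z,z')$. Hence $G_1$ or $G_2$ relates $z$ to $z'$, a contradiction. ∎

*Proof of (L4).* By (3), a failure of (L4) consists of one inclusion and four non-inclusions between rules. For a suitable $V$ this contradicts Lemma 2.

*Proof of (L3).* Let $F=\mathcal H^{\rm ch}[\delta]$, and suppose that $F=F_1\cap F_2$ with $F_1,F_2\ne F$. For a suitable $V$, choose $(w_i,w'_i)\in F_i(W_i)\setminus F(W_i)$ and form the ring with $Z$ a single node. By Lemma 1(a), $(x,y)\in F(K)$. So some chain from $x$ to $y$ has $A^f\le\delta$ on every link.

By Lemma 1(b), this chain avoids $Z^1\cup Z^2$. One of its links therefore joins two nodes that lie in no common piece, and so $f(M,M)\le\delta$. But then $F$ relates all pairs in all networks of $\mathcal N_V$, contrary to the choice of $(w_1,w'_1)$.

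*Proof of (L2).* Let $S=\mathcal H^{\rm cut}[\delta]$. Suppose that $S=F_1\sqcup F_2$, where $F_1,F_2\ne S$ are the rules at $\delta$ of two $f$-admissible methods. Choose $V$ so that both still differ from $S$ on $\mathcal N_V$. By (5),

$$S=\bigcap\{S_{\alpha,\beta}:\ \alpha\le\beta\text{ in }V,\ f(\alpha,\beta)>\delta\}.$$

The family on the right is nonempty, since otherwise (6) would force $F_1$ to relate all pairs. Choose a minimal nonempty subfamily with intersection $S$. If it has at least two members, then $S=S'\cap S''$ for two rules that strictly contain $S$. Lemma 2, applied to $S'\cap S''\subseteq F_1\sqcup F_2=S$, then gives $S\subseteq F_1$ or $S\subseteq F_2$, a contradiction.

We may thus assume that $S=S_{\alpha,\beta}$. Below, arcs are those of $D_{\alpha,\beta}$. Since $\alpha\le\beta$, the reverse of an arc of the second kind is also an arc. Each $F_i$ agrees with $S$ on two-node networks, so it relates the ends of every arc of the second kind.

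Fix $i$. Since $F_i\subsetneq S$, some network has an arc $w\to w'$ inside a strong component such that $F_i$ does not relate $w$ to $w'$. This arc is of the first kind. Choose a directed path $w'=y_0\to y_1\to\dots\to y_\ell=w$.

Let $\beta^-$ be the largest element of $V$ below $\beta$, which exists because there is an arc of the first kind. Let $\alpha^-$ be the largest element of $V$ below $\alpha$. Define a network $Q_m$ on nodes $p_j,q_j$, for $j\in\mathbb Z/m$, by

$$A(q_j,p_{j+1})=\beta^-,\qquad A(q_j,p_j)=\alpha^-,$$

with all other dissimilarities equal to $M$. If $\alpha^-$ does not exist, identify $q_j$ with $p_j$ instead. In that case no network of $\mathcal N_V$ has arcs of the second kind. The graph $D_{\alpha,\beta}(Q_m)$ is strongly connected, and $F_i$ relates each $p_j$ to $q_j$.

**Claim 1.** *If $m\ge2\ell+2$, the classes of $F_i(Q_m)$ are the sets $\{p_j,q_j\}$.*

*Proof.* By rotational symmetry it suffices to show that $p_0$ and $p_k$ are unrelated for $1\le k\le m/2$. Note that $k+\ell<m$. Define a map as follows.

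- For $1\le j\le k$, send $p_j$ and $q_j$ to $w'$.
- For $1\le r\le\ell$, send $q_{k+r}$ to $y_r$. Send $p_{k+r}$ to $y_r$ if $y_{r-1}\to y_r$ is of the first kind, and to $y_{r-1}$ otherwise.
- Send all remaining nodes, including $p_0$ and $q_0$, to $w$.

Each pair $(q_j,p_{j+1})$ goes to a single node or to a pair of dissimilarity less than $\beta$. Each pair $(q_j,p_j)$ goes to a single node or to a pair of dissimilarity less than $\alpha$. The map is therefore reducing, and it sends $(p_0,p_k)$ to the unrelated pair $(w,w')$. ∎

The network $Q_m$ does not depend on $i$, so for large $m$ the claim applies to both $F_1$ and $F_2$. Then $F_1\sqcup F_2$ has $m$ classes on $Q_m$, whereas $S$ has one. This contradiction proves (L2) and completes the proof of Theorem 2. ∎

### Proof of Theorems 3 and 4

We first need directed graphs with no nontrivial maps between them. For $n\ge7$, let $T_n$ be the tournament on $\{1,\dots,n\}$ with the arcs $i\to i+1$, the arc $1\to n$, and the arcs $j\to i$ for all other pairs $i<j$. Tournaments of this type were used by Henson (1972) to obtain an infinite antichain under embeddings. We must also allow maps that collapse arcs. Note that $T_n$ is strongly connected.

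**Lemma 3.** *Let $\phi:T_n\to T_m$ send each arc to an arc or to a single node. Then either $\phi$ is constant, or $n=m$ and $\phi$ is the identity.*

*Proof.* The directed triangles of $T_n$ are $\{i,i+1,i+2\}$ for $1\le i\le n-2$, and $\{1,n,k\}$ for $3\le k\le n-2$.

Since $T_m$ has no pair of opposite arcs, $\phi(i)=\phi(j)$ and $j\to k\to i$ imply $\phi(k)=\phi(i)$. So if two nodes of a directed triangle have the same image, all three do. Consequently, if $\phi$ identifies two nodes that differ by $1$ or $2$, it collapses the triangles $\{i,i+1,i+2\}$ one after another and is constant.

Suppose next that $\phi(i)=\phi(j)$ with $j\ge i+3$. If $j\ge i+4$, use $j\to i+2\to i$. If $j=i+3$ and $i\ge2$, use $j\to i-1\to i$. If $(i,j)=(1,4)$, use $4\to5\to1$. In each case $\phi$ identifies two nodes that differ by $1$ or $2$, so it is constant.

A nonconstant $\phi$ is therefore injective. The arc $1\to n$ lies in $n-4\ge3$ directed triangles, and every other arc lies in at most two. Hence $\phi(1)=1$ and $\phi(n)=m$. The only out-neighbor of $1$ in $T_m$ other than $m$ is $2$, so $\phi(2)=2$. For $i\ge2$, the only out-neighbor of $i$ larger than $i$ is $i+1$. Induction and injectivity give $\phi(i)=i$ for all $i$, and thus $n=m$. ∎

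The next lemma extends partitions of these tournaments to methods defined on all networks, in a way that respects the lattice operations.

**Lemma 4.** *Let $L$ be lawful, and let $J\subseteq L$ be a countable set that contains $0,1$ and is closed under $\wedge$. Call a pair $a,b\in J$ closed if $a\vee b\in J$. Let $I$ be a set of integers $n\ge7$, and let $h_n:J\to{\rm Eq}(n)$, for $n\in I$, be maps that together separate the elements of $J$. Assume that*

$$h_n(a\wedge b)=h_n(a)\sqcup h_n(b)\ \text{ for all pairs},\qquad h_n(a\vee b)=h_n(a)\cap h_n(b)\ \text{ for closed pairs}.$$

*Then there is a map $s:J\to\mathcal A_f$ that preserves $0$, $1$, all meets, and the joins of closed pairs, and such that $a\not\le b$ implies $s(a)\not\le_\delta s(b)$ for every ambiguous $\delta$. Its values are scale preserving if $f$ is homogeneous. They are computable in polynomial time if $J$ and $I$ are finite.*

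*Proof.* We construct a map that preserves meets and then correct its joins.

*Step 1: meets.* For a network $(X,A_X)$ and a nonconstant map $\phi:T_n\to X$, let $c(\phi)>0$ be the largest value of $A_X(\phi(p),\phi(q))$ over the arcs $p\to q$. For $a\in J$ and $x\ne x'$, let $d_a(x,x')$ be the least of $A_X^f(x,x')$ and the numbers

$$f\big(c(\phi),c(\phi)\big),\quad\text{where } n\in I,\ \phi:T_n\to X,\ (p,q)\in h_n(a),\ \phi(p)=x,\ \phi(q)=x'.$$

Only finitely many different numbers occur. Let $s_0(a)$ be the method with output ${\rm SL}(d_a)$.

Composing $\phi$ with a reducing map does not increase $c(\phi)$, so $s_0(a)$ satisfies (A2). Since $T_n$ is strongly connected, a nonconstant map to $\vec\Delta_2(\alpha,\beta)$ has $c(\phi)=\max(\alpha,\beta)$. Then $f(c(\phi),c(\phi))\ge f(\alpha,\beta)$, which gives (A1$_f$).

The rule $s_0(a)[\delta]$ is generated by $\mathcal H^{\rm ch}[\delta]$ and the images of the relations $h_n(a)$ under a set of maps that does not depend on $a$. The image of $h_n(a)\sqcup h_n(b)$ generates the same equivalence relation as the images of $h_n(a)$ and $h_n(b)$ together. Hence $s_0(a\wedge b)=s_0(a)\wedge s_0(b)$.

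Suppose that $f(\alpha,\alpha)\le\delta<f(\alpha,\beta)$ with $\alpha<\beta$. Let $T_n(\alpha,\beta)$ be the network with dissimilarity $\alpha$ along the arcs of $T_n$ and $\beta$ against them. On this network $A^f>\delta$ for all distinct nodes. A nonconstant map $\phi$ into it has $f(c(\phi),c(\phi))\le\delta$ exactly when $c(\phi)=\alpha$, which by Lemma 3 means that $\phi$ is the identity of $T_n$. So for $k=0$, and for all such $\alpha,\beta,\delta$,

$$s_k(a)[\delta]\big(T_n(\alpha,\beta)\big)=h_n(a)\qquad(a\in J,\ n\in I). \tag{7}$$

*Step 2: one correction.* This step adapts the argument of Davey and Sands (1977). Suppose that $s_k:J\to\mathcal A_f$ preserves meets and satisfies (7). Given a closed pair $a,b$, put $e=s_k(a)\vee s_k(b)$ and

$$s_{k+1}(v)=\begin{cases}s_k(v)\wedge e&\text{if }v\le a\vee b,\\ s_k(v)&\text{otherwise.}\end{cases} \tag{8}$$

We check that $s_{k+1}(v\wedge v')=s_{k+1}(v)\wedge s_{k+1}(v')$ for $v,v'\in J$.

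- If $v\wedge v'\not\le a\vee b$, none of the three values has changed.
- If $v\le a\vee b$ or $v'\le a\vee b$, both sides equal $s_k(v)\wedge s_k(v')\wedge e$.
- In the remaining case, (L4) gives $v\wedge v'\le a$ or $v\wedge v'\le b$. A meet-preserving map is monotone, so $s_k(v\wedge v')\le e$. Again none of the three values has changed.

On $T_n(\alpha,\beta)$, the rule $e[\delta]$ gives $h_n(a)\cap h_n(b)=h_n(a\vee b)$. Since $h_n$ reverses order, this relation is contained in $h_n(v)$ whenever $v\le a\vee b$. By (3), the map $s_{k+1}$ also satisfies (7).

*Step 3: the limit.* Apply (8) along a sequence in which every closed pair occurs infinitely often. On a fixed network, all positive outputs of all methods $s_k(v)$ lie in the finite set

$$\{f(\lambda,\mu):\ \lambda,\mu\text{ positive values of }A_X\}. \tag{9}$$

For each $v$ these outputs are nonincreasing in $k$, so they are eventually constant. Let $s(v)$ be the method given by the eventual outputs. The axioms, the preservation of meets, and (7) each involve finitely many networks and elements at a time, so they pass to $s$.

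Whenever the pair $a,b$ is treated, (8) gives $s_{k+1}(a\vee b)\le s_k(a)\vee s_k(b)$. In the limit $s(a\vee b)\le s(a)\vee s(b)$, and the reverse inequality follows from monotonicity. Thus $s$ preserves the joins of closed pairs.

Suppose that $s(a)\le_\delta s(b)$ for an ambiguous $\delta$. By (7), $h_n(b)\subseteq h_n(a)$ for all $n\in I$. Then $h_n(a\wedge b)=h_n(a)$ for all $n\in I$, so $a\le b$.

*Step 4: the bounds.* Redefine $s(0)=\mathcal H^{\rm cut}$ and $s(1)=\mathcal H^{\rm ch}$. By (6), meets and joins with an argument in $\{0,1\}$ are preserved. If $a,b\notin\{0,1\}$, then (L1)–(L3) show that $a\wedge b$ and $a\vee b$ are not in $\{0,1\}$, so the identities for this pair are unaffected. If $a\not\le b$, then $a\ne0$ and $b\ne1$. The redefinition can thus only raise $s(a)$ and lower $s(b)$, and $s(a)\not\le_\delta s(b)$ persists.

If $f$ is homogeneous, every step commutes with scaling. Finally, let $J$ and $I$ be finite. Step 1 inspects $\sum_{n\in I}|X|^n$ maps. In Step 3, treat the closed pairs in a fixed cyclic order. Update (8) uses only outputs on the given network, so the computation can stop after a full round without change. Every earlier round lowers one of $|J||X|^2$ entries within the set (9), which has at most $|X|^4$ elements. The number of rounds is therefore polynomial in $|X|$. Chain clustering is computable in polynomial time, and so is cut clustering by (5). ∎

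*Proof of Theorem 3.* Statement 3 clearly implies statement 1. Statement 1 implies statement 2 by Theorem 2 and Proposition 2.

Suppose that the system has a solution in a lawful lattice $L$. Let $J$ be the closure under $\wedge$ of $0$, $1$, and the values of all subterms of the system. Then $J$ is finite, has meets, and has a top, so it is a lattice. Its join agrees with that of $L$ on closed pairs. Theorem 1, applied to the dual of $J$, provides a single injective map $h_n$ as required in Lemma 4.

Assign to each variable the method $s(a)$, where $a$ is its value in $L$. By induction on subterms, every subterm evaluates to the image under $s$ of its value in $L$. The inequalities hold at all resolutions because $s$ is monotone. The non-inequalities and the remaining assertions follow from Lemma 4. ∎

*Proof of Theorem 4.* The lattice $\mathcal A_f(\delta)$ is lawful. By (3), evaluation on a network is a homomorphism from it to the dual of ${\rm Eq}(X)$, and these homomorphisms separate its elements. Every sublattice containing $0$ and $1$ is therefore lawful and residually finite.

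Conversely, let $L$ be countable, lawful, and residually finite. For each pair of distinct elements choose a homomorphism to a finite lattice that separates them. By Theorem 1, embed the duals of these countably many finite lattices into lattices ${\rm Eq}(n)$ with distinct $n\ge7$. Lemma 4 with $J=L$ gives a bound-preserving homomorphism $s:L\to\mathcal A_f$ that remains injective in the quotient $\mathcal A_f(\delta)$. ∎

### Proof of Theorem 5

*Loop clustering.* Being identified by all reducing maps to $tC_n$ is an equivalence relation, and it is preserved by reducing maps. Hence $\mathcal H^C_{n,t}$ outputs ultrametrics and satisfies (A2). If a reducing map from $\vec\Delta_2(\alpha,\beta)$ to $tC_n$ is injective, then $\max(\alpha,\beta)\ge nt\ge(1+1/n)t$. So the axiom of value holds. On $tC_n$ the method gives $(1+1/n)t$, whereas $\mathcal H^{\rm NR}$ gives $t$. Thus $\mathcal H^{\rm NR}<\mathcal H^C_{n,t}$.

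Let $\mathcal H\ne\mathcal H^{\rm NR}$, and choose a network with $t=u_X^{\rm NR}(x,x')<u_X(x,x')$. By the ultrametric inequality, a chain of cost at most $t$ from $x$ to $x'$ contains a link $(w,w')$ with $\gamma=u_X(w,w')>t$. There is also a chain $[w'=y_0,\dots,y_\ell=w]$ of cost at most $t$, passing through $x'$ and $x$. Take any $n$ with

$$n\ge2\ell+2,\qquad nt\ge\max A_X,\qquad(1+1/n)t\le\gamma.$$

For $1\le k\le n/2$, map the nodes $1,\dots,k$ of $tC_n$ to $w'$, the nodes $k+r$ to $y_r$ for $1\le r\le\ell$, and all other nodes to $w$. This map is reducing and sends $(0,k)$ to $(w,w')$. By (A2) and rotational symmetry, $\mathcal H$ gives at least $\gamma$ to every pair of distinct nodes of $tC_n$. Another application of (A2), together with (6), yields $\mathcal H^C_{n,t}\le\mathcal H$.

*Block clustering.* Axiom (A2) follows by composing reducing maps. The pairs of dissimilarity $t/n$ form a strongly connected directed graph on $tB_n$. So a nonconstant reducing map from $tB_n$ to $\vec\Delta_2(\alpha,\beta)$ forces $\max(\alpha,\beta)\le t/n\le(1-1/n)t$, and the axiom of value holds. On $tB_n$, the method merges numbers with subsets by resolution $(1-1/n)t$, whereas $\mathcal H^{\rm R}$ merges them at $t$. Thus $\mathcal H^B_{n,t}<\mathcal H^{\rm R}$.

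Let $\mathcal H\ne\mathcal H^{\rm R}$, and choose a network with $\gamma=u_X(x,x')<t=u_X^{\rm R}(x,x')$. Put $P=\{p:u_X^{\rm R}(x,p)<t\}$. Then $\bar A_X(p,y)\ge t$ for all $p\in P$ and $y\notin P$. Take any $n\ge\max(3,|P|)$ such that $\gamma\le(1-1/n)t$ and $t/n$ is at most the least positive value of $A_X$.

Identify $P$ with a set of number nodes of $tB_n$, and send each $y\notin P$ to the subset node $\{p\in P:A_X(p,y)<t\}$. If $p$ is outside this subset, then $A_X(p,y)\ge t$. If $p$ is inside it, then $A_X(y,p)\ge t$. These are the only pairs whose images have dissimilarity $t$, so the map is reducing.

By (A2), $\mathcal H$ merges some number with some subset in $tB_n$ by resolution $\gamma$. By (6), it merges nodes of the same kind by resolution $t/n$. So all of $tB_n$ is one cluster at $(1-1/n)t$. By (A2) and (6), the output of $\mathcal H$ on any network is then below the modified dissimilarity that defines block clustering. It is therefore below the single linkage ultrametric of that dissimilarity, which gives $\mathcal H\le\mathcal H^B_{n,t}$.

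Finally, multiplying both $t$ and the network by $\lambda>0$ multiplies the outputs of loop and block clustering by $\lambda$. For a scale preserving $\mathcal H$, each bound therefore passes from one value of $t$ to all values. ∎
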